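# Unlearning Blocks the Staircase: A Counterexample to the Upper Bound of the Leap Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leap conjecture of Abbe, Boix-Adserà and Misiakiewicz predicts that online stochastic gradient descent (SG​D) learns almost every target of leap at most two from $\tilde O(d)$ samples. We disprove this prediction for jointly trained two-layer networks in the mean-field scaling, with no biases and normalized first-layer weights. Consider the leap-two target $\alpha x_1+\beta x_1(x_2^2-1)$ with $\alpha\beta>0$, for example $x_1x_2^2$. A $\tanh$ network does no better than a linear predictor for $d^{1+\theta}$ steps, for some $\theta>0$. This holds at every polynomial width, for every step size below a constant times $1/d$, and for second-layer initializations that include the uniform one. With random signs and step size at least $d^{-1-\theta}$, the failure lasts $\exp(d^\theta)$ steps. The cause is feature unlearning. A slow flow along a critical manifold gives all neurons the same orientation, and in this orientation the second stair repels them.

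## 1. Introduction

**Background.** Neural networks often learn a low-dimensional target in stages, using known directions to find new ones. Abbe et al. [1, 2] measure the hardest stage by the *leap* of the target. Conjecture 1 of [2] states that online SGD on a fully connected network of polynomial size, with rotationally invariant initialization, reaches any fixed risk in
$$\tilde\Theta\big(d^{\max(\mathrm{Leap}-1,\,1)}\big)$$
steps. For each finite set of Hermite basis functions, it allows an exceptional set of coefficients of Lebesgue measure zero.

**Motivation.** There is substantial evidence for the lower bound [3, 4]. General upper bounds rely on layer-wise or otherwise modified training. The intuition behind them is that, at each stair, some neurons happen to have the signs needed to climb it. In joint training, however, the earlier stairs determine these signs. We ask whether they can all be wrong.

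**Approach.** We use an idea of Imai, Nishiyama and Imaizumi [15]. For a single-index teacher and equal second-layer weights, they describe feature unlearning as slow drift along a critical manifold. The second-layer weight diverges and the alignment vanishes, while their product tends to a nonzero constant. We observe that this product also sets the stability of a *second* direction, which their model does not contain. We prove that the same slow flow attracts unequal initializations, and we construct a region around it that SGD does not leave.

**Results and implications.** The conjectured upper bound fails on half of the coefficient plane of a two-term polynomial. The labels are centered and noiseless, and the network can approximate the target arbitrarily well. Thus the Hermite support of a generic target does not determine whether joint training succeeds in the conjectured time.

**Key novelty.**

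- *Unlearning without symmetry.* The diverging branch attracts the mean-field flow for every admissible initial law. We assume no separation of time scales (Theorem 2).
- *Control of gradient noise.* To exclude $\tilde O(d)$ samples, one must treat step sizes at which noise changes the long-time drift. We control the resulting correlations between neurons.
- *A counterexample of positive measure.* SGD does not find the second direction in the conjectured time (Theorem 3 and Corollary 4).

The conjecture does not fix an architecture. We refute it as a general statement about fully connected networks, using the model of [6, 15, 18]. We make no claim about networks with biases, unnormalized updates, or larger step sizes.

### 1.1. Notation

We write $G\sim\mathcal N(0,1)$, and $e_1,e_2,\dots$ for the coordinate vectors. Brackets $\langle\cdot\rangle$ denote an average over neurons, taken over the index $l$ when several indices appear. Positive constants $c,C$ may change between lines.

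## 2. Setup

### 2.1. Online supervised learning

The student is
$$f(x)=\frac1m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad |w_j|=1.$$
At each step we draw a fresh pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$, put $r=y-f(x)$, and update both layers:
$$a_j\leftarrow a_j+\eta r\sigma(w_j\cdot x),\qquad w_j\leftarrow\frac{w_j+\eta a_jr\sigma'(w_j\cdot x)x}{|w_j+\eta a_jr\sigma'(w_j\cdot x)x|}.\tag{1}$$
The risk after $n$ steps is $\mathcal R_n=\frac12\mathbb E_x r^2$. We put $\kappa=\eta d$.

### 2.2. Conditions

**Assumption 1 (Teacher).** $y=\alpha x_1+\beta x_1(x_2^2-1)$ with $\alpha\beta>0$.

The leap is the least $k$ for which the Hermite terms can be ordered so that each has degree at most $k$ in the variables not seen earlier. Here it equals two. The best linear predictor has risk $\beta^2$. Reflecting $x_1$ if necessary, we take $\alpha,\beta>0$.

**Assumption 2 (Activation).** The function $\sigma$ is odd and smooth, it and each of its derivatives are bounded, and $\mathbb E\sigma'(G)>0>\mathbb E\sigma'''(G)$.

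Since $\mathbb E\sigma'''(G)=\mathrm{Cov}(\sigma'(G),G^2)$, this covers $\tanh$, $\mathrm{erf}$ and $\arctan$. Rescaling $a$ and $\sigma$ reduces any fixed ratio between the two layers' step sizes to (1).

**Assumption 3 (Width and initialization).** For a fixed $\gamma\in(0,1]$, we have $d^\gamma\le m\le d^{1/\gamma}$. All initial weights are independent, and the $w_j^0$ are uniform on the sphere. The $a_j^0$ have a fixed law with $|a^0|\le\bar a$ and $\mathbb P(|a^0|\le x)\le Cx$ for all $x>0$.

Uniform weights and random signs both qualify. We fix
$$\theta=10^{-4}\gamma,\qquad \varepsilon=d^{-\gamma/50}.$$

## 3. Preparation: Reduction to macroscopic dynamics

### 3.1. ODE of macroscopic variables

Let $s_j=w_j\cdot e_1$, $v_j=w_j\cdot e_2$ and $Q_{jk}=w_j\cdot w_k$. Define $h$ by $h(w\cdot w')=\mathbb E[\sigma(w\cdot x)\sigma(w'\cdot x)]$ for unit vectors $w,w'$. Then $h(q)=\sum_{k\text{ odd}}h_kq^k$, with $h_k\ge0$ and $h_1,h_3>0$. Set
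$$\rho=\alpha/\mathbb E\sigma'(G)>0,\qquad \mu=-2\beta\,\mathbb E\sigma'''(G)>0.$$
By Gaussian integration by parts, $\mathbb E[r\sigma(w\cdot x)]$ equals
$$U(w)=h_1\rho\,(w\cdot e_1)-\tfrac\mu2(w\cdot e_1)(w\cdot e_2)^2-\langle a_lh(w\cdot w_l)\rangle .$$
Let $N_{jk}=\mathbb E[r^2\sigma'(w_j\cdot x)\sigma'(w_k\cdot x)]$.

> **Macroscopic ODE.** With $\lambda_j=a_jw_j\cdot\nabla U(w_j)+\frac\kappa2a_j^2N_{jj}$ and $g_j=a_j\nabla U(w_j)-\lambda_jw_j$,
> $$\dot a_j=U(w_j),\quad \dot s_j=g_j\cdot e_1,\quad \dot v_j=g_j\cdot e_2,\quad \dot Q_{jk}=g_j\cdot w_k+g_k\cdot w_j+\kappa a_ja_kN_{jk}.\tag{2}$$

The right sides depend only on $a$ and the Gram matrix of $(e_1,e_2,w_1,\dots,w_m)$. Equations of this type go back to Saad and Solla [19]; see also [5].

**Proposition 1 (Validation).** *Let $d^{-2}\le\eta\le d^{-1}$. With probability tending to one, there is a Lipschitz path of second-layer weights and Gram matrices with the following properties, until time $\eta\exp(d^\theta)$ or until $\max_j|a_j|$ reaches $d^\theta$.*

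1. *At time $\eta n$, each coordinate is within $\varepsilon^{10}$ of its value at step $n$ of SGD.*
2. *For almost every time, each equation of (2) holds with error at most $\varepsilon^{10}$.*

### 3.2. The flow on the first stair

Flipping $(a_j,w_j)$ to $(-a_j,-w_j)$ preserves $f$ and commutes with (1). We therefore assume $\xi_j:=a_j^0\ge0$. Setting $\kappa=0$, $v=0$ and $Q_{jk}=s_js_k$ at infinite width gives the equations of [6].

> **First-stair flow.** For labels $\xi\in[0,\bar a]$, start from $a(\xi)=\xi$ and $s(\xi)=0$, and let
> $$\dot a=V(s),\qquad \dot s=(1-s^2)aV'(s),\qquad V(x)=ux-\sum_{k\ge3}h_kM_kx^k,\tag{3}$$
> where $M_k=\langle as^k\rangle$ and $u=h_1(\rho-M_1)$.

Here averages are taken under the law of $|a^0|$.

## 4. Sign locking as slow flow

**Theorem 2 (Scaling law).** *The solution of (3) has $a(\xi)s(\xi)>0$ for all $t,\xi>0$. For each $\xi_0>0$, uniformly over $\xi\in[\xi_0,\bar a]$,*
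$$a(\xi)\sim(12h_3\rho^6t)^{1/6},\qquad a(\xi)s(\xi)\to\rho\qquad(t\to\infty).$$

The exponent is the one found in [15] when the leading mismatch is a cubic term of the activation. The network removes its unwanted cubic component by reducing every alignment, while preserving its linear component.

To see why this matters, linearize (2) in the second direction:
$$\dot v_j=-(\mu a_js_j+\lambda_j)v_j-a_j\langle a_lh'(Q_{jl})v_l\rangle.\tag{4}$$
The interaction is dissipative, because $(h'(Q_{jl}))$ is positive semidefinite. On the slow flow, $\lambda_j$ is small compared with $a_js_j$. A neuron would therefore need $a_js_j<0$ to climb the second stair, and the slow flow excludes this sign.

Gradient noise halts the growth of $a$ at order $\kappa^{-1/6}$ and correlates the neurons. Appendix D shows that it does not remove the obstruction.

## 5. Theoretical grounding

**Theorem 3 (The second stair is not learned).** *Under Assumptions 1–3, there is $\kappa_0>0$, depending only on $\alpha,\beta,\sigma$ and the law of $a^0$, with the following property. For any step sizes $\eta=\eta_d\le\kappa_0/d$, with probability tending to one,*
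$$\max_j|w_j^n\cdot e_2|\le2d^{-\gamma/10},\qquad \mathcal R_n\ge\beta^2-o(1),$$
*uniformly over*

1. *all $n\le d^{1+\theta}$;*
2. *all $n\le\exp(d^\theta)$, if also $|a^0|$ is bounded away from zero and $\eta\ge d^{-1-\theta}$.*

**Corollary 4.** *Take $\sigma=\tanh$, width $m=d$, second-layer weights uniform on $[-1,1]$, and any step size $\eta=o(1/d)$. The upper bound of the leap conjecture fails on the open set $\{\alpha\beta>0\}$.*

The failure is caused by training, since the student is expressive enough.

**Proposition 5.** *For every $\tau>0$ there is $C$ such that, for all $m,d\ge C$, some network with $\max_j|a_j|\le C$ has risk at most $\tau$.*

## 6. Conclusion

Learning an easy component of a target can leave a network unable to learn the next one. In our example the slow flow fixes the signs of the neurons, and neither polynomial width nor the noise of small-step SGD changes them within the conjectured time. A characterization of jointly trained networks must therefore account for the signs of the coefficients as well as their support. The Boolean version of the conjecture is not addressed here.

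## Appendix A. Related works

**Staircases and leaps.** Layer-wise training learns almost every merged-staircase function [1]. The exceptions exhibited there are symmetric and have measure zero. Upper bounds for higher leaps use modified algorithms or a nonparametric link [2, 7, 11]. Joint training is understood for particular targets, such as XOR [14] and orthogonal multi-index models [21]. Reusing data can beat the conjectured *lower* bound [12, 16]. We know of no earlier counterexample of positive measure to the upper bound for wide, jointly trained networks.

**Slow dynamics and traps.** Montanari and Urbani [18] identified feature unlearning, and [15] gave the critical-manifold description that we use. Gerbelot and Mourrat [13] analyze the first stages of (3) when the second layer is fast. Other obstructions include spurious local minima [20] and early alignment from small initialization [9]. The latter is closest in spirit to ours, but concerns a fixed training set. The trap here is compatible with mean-field global optimality [10], which is conditional on convergence and gives no dependence on $d$. Drift induced by gradient noise was studied in [8].

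**Techniques.** Appendix C uses a spherical form of the usual balance between layers. Its almost monotone quantity is modeled on the normalized margin of [17].

## Appendix B. Proof of validation of the ODE

Consider the first $2\exp(d^\theta)$ steps, stopped if some $|a_j|$ exceeds $2d^\theta$. By a union bound, with probability tending to one every sample satisfies
$$|x_1|,\ |x_2|,\ |w_j\cdot x|\le d^\theta,\qquad \big||x|^2-d\big|\le d^{1/2+\theta}.$$
Put $\zeta_j=a_jr\sigma'(w_j\cdot x)$. Expanding the normalization in (1), the increment of $s_j$ is
$$\eta\zeta_j(x_1-s_j\,w_j\cdot x)-\tfrac12\eta\kappa\zeta_j^2s_j+O(\eta d^{-1/2+20\theta}).$$
The other coordinates are expanded in the same way, and $Q_{jk}$ has the additional term $\eta\kappa\zeta_j\zeta_k$. Every increment is at most $\eta d^{9\theta}$. The main terms have conditional expectation $\eta$ times the right side of (2), up to an exponentially small truncation error.

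Average the macroscopic variables over the next $\lceil d^{-1/2}/\eta\rceil$ steps, and interpolate linearly in $t=\eta n$. An average of Gram matrices is again a Gram matrix. The first claim follows from the increment bound.

The derivative of this path is the averaged drift plus an averaged martingale difference. Each window has at least $d^{1/2}$ steps. Azuma's inequality and a union bound make the martingale term at most $d^{-1/4+11\theta}$ in all windows.

For a centered Gaussian vector $Z$ with covariance $\Sigma$, and smooth $F$ with polynomially bounded derivatives, Price's formula states that
$$\partial_{\Sigma_{ij}}\mathbb EF(Z)=\mathbb E\,\partial_i\partial_jF(Z)\qquad(i\ne j).$$
It shows that the drift is $O(d^{4\theta})$-Lipschitz in the maximum norm. Hence the drift varies by at most $d^{-1/2+20\theta}$ in a window. The total error is below $\varepsilon^{10}=d^{-\gamma/5}$. ∎

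## Appendix C. Proof of Theorem 2

Write $V(x)=ux-W(x)$ and $B=\langle a^2\rangle^{1/2}$. Set
$$L=\frac{u^2}{2h_1}+\frac12\sum_{k\ge3}h_kM_k^2,\qquad D_a=\langle V(s)^2\rangle,\qquad D_s=\langle(1-s^2)a^2V'(s)^2\rangle .$$
Then $\dot L=-D$ with $D=D_a+D_s$. In particular, $V$ and $V'$ stay bounded, and the solution is global.

**Step 1: Signs.** For small $t>0$, the quantities $u$, $a/\xi$ and $s/\xi$ are positive. The two ratios extend continuously to $\xi=0$. While positivity lasts,
$$\tfrac{d}{dt}\big(a^2+\log(1-s^2)\big)=2a\big(sW'(s)-W(s)\big)\ge0,\tag{5}$$
so $a\ge\max(\xi,s)$. At a first zero of $u$, both $V$ and $V'$ are negative on $(0,1)$. This gives $\dot M_1<0$ and $\dot u>0$, which is impossible. At a zero of $s/\xi$, its derivative is $ua/\xi>0$.

Thus positivity persists. The function $V$ is concave on $[0,1]$, and $W'(x)\asymp M_3x^2$. Since $L(1)<L(0)$, we also have $c\le M_1\le\rho$ for $t\ge1$.

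**Step 2: The loss vanishes.** Since $\int\dot B^2\le\int D<\infty$, we have $B^2=o(t)$. The average of (5) equals $2\sum_{k\ge3}(k-1)h_kM_k^2\asymp M_3^2$. Hence $\int_0^tM_3^2=o(t)$. The identity $B\dot B=uM_1-\sum_{k\ge3}h_kM_k^2$ then gives $\int_0^tu=o(t)$. So $L\to0$. Hölder's inequality gives
$$M_1^3\le M_3\langle a\rangle^2,\qquad\text{hence}\qquad B^4L\ge c.\tag{6}$$

If $V'(1)\ge0$ at all times, then $M_3$ would be nondecreasing, contradicting $L\to0$. So at some time there is $\bar s<1$ with $\sup s<\bar s$ and $V'(\bar s)<0$. These conditions persist. No particle can reach $\bar s$ while $V'(\bar s)<0$. At a first zero of $V'(\bar s)$, all $M_k$ increase, so $V'(\bar s)$ decreases. Thus $1-s^2\ge c$ at all times.

**Step 3: An almost monotone quantity.** We have
$$u\langle a\rangle=\langle aV'\rangle+\langle aW'\rangle\le C\sqrt{D_s}+CM_3^{3/2}.$$
By (6),
$$u\le C\sqrt{M_3D_s}+CM_3^2.\tag{7}$$
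Since $u$ is bounded, this implies $u^2\le C\sqrt{D_s}+CL^2$. Consequently
$$B\dot B=\langle asV'\rangle+\sum_{k\ge3}(k-1)h_kM_k^2\ge4L-C\sqrt{D_s}-CL^2 .$$
In particular, $L\le CB\sqrt D$ for large $t$. With $E=\langle(V-4La/B^2)^2\rangle$,
$$\begin{aligned}\frac d{dt}\log(B^4L)&=-\frac{E+D_s}L-\frac4{B^2}(B\dot B-4L)\\&\le-\frac{E+D_s}{2L}+\frac{CL}{B^4}+\frac{CL^2}{B^2}.\end{aligned}$$
By (6), the last two terms are at most $CD/\sqrt L$, which is integrable. Therefore $B^4L$ has a positive finite limit, and
$$\int^\infty B^4(E+D_s)\,dt<\infty.\tag{8}$$
It follows that $M_3\asymp B^{-2}$. The average of (5) now gives $B\asymp t^{1/6}$.

**Step 4: Uniform bounds.** By (7),
$$\max_{[0,1]}V\le Cu^{3/2}M_3^{-1/2}\le CB^{-5}(1+B^6D_s).$$
Integrating and using (8) gives $\sup a\le CB$. Next,
$$\dot u=-h_1\langle s^2+(1-s^2)a^2\rangle u+h_1\langle sW+(1-s^2)a^2W'\rangle.\tag{9}$$
The damping coefficient is of order $B^2$. The source is at most $CM_3B\langle as^2\rangle\le CB^{-2}$. Thus $u\le CB^{-4}$.

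For a large constant $C_1$, any particle with $s\ge C_1t^{-1/6}$ therefore satisfies $\dot s\le-ct^{-1/3}s^3$. By comparison, $\sup s\le C/B$.

**Step 5: The constants.** By (8), there are times $t_n\to\infty$ with $E+D_s=o(B^{-10})$. Pass to a subsequence on which $B^4u$ and $B^2M_3$ converge. Since $a\ge\xi>0$ almost surely,
$$B^4V'(s)=B^4u-3h_3(B^2M_3)(Bs)^2+o(1)\longrightarrow0$$
in probability. Hence $Bs$ and $B^5V(s)$ converge to constants. The bound on $E$ shows that $a/B$ also converges to a constant, necessarily $1$. As $M_1\to\rho$, we get $Bs\to\rho$.

The limit of $B^4L$ is therefore $h_3\rho^6/2$. So $B^2M_3\to\rho^3$ along *all* times, and
$$\big\langle (a/B)(Bs-\rho)^2(Bs+2\rho)\big\rangle=2\rho^3\big(\langle a\rangle/B-1\big)+o(1).$$
The left side is nonnegative, while $\langle a\rangle\le B$. Thus $a/B\to1$ and $Bs\to\rho$ in probability along all times. Equation (9) gives $B^4u\to3h_3\rho^5$.

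Put $p=3h_3\rho^5B^{-4}$, $X=Ba/\rho$ and $Y=Bs/\rho$. Uniformly in the label,
$$V'(s)=p\big(1-Y^2+o(1)\big),\qquad V(s)=ps\big(1-Y^2/3+o(1)\big).\tag{10}$$

**Step 6: Individual particles.** We have $0<Y\le X$, $\int p\,dt=\infty$, and
$$\dot X=pY(1-Y^2/3)+o(p)X,\qquad \dot Y=pX\big(1-Y^2+o(1)\big).$$
If $Y\ge5/4$, then $\dot Y\le-cp$. If $Y/\min(X,1)\le0.6$, this ratio increases at rate at least $cp$. So, after a time independent of the label,
$$0.6\min(X,1)\le Y\le\min(X,5/4).\tag{11}$$
For $\xi\ge\xi_0$, we have $X\to\infty$ and hence $Y\to1$ uniformly. Thus $\dot a\sim2h_3\rho^6B^{-5}$ for these labels. Together with $a/B\to1$ in probability, this proves the theorem.

For every label, (10) gives $\dot a\le(2h_3\rho^6+o(1))B^{-5}$. We therefore also have $\sup a/B\to1$. ∎

## Appendix D. Proofs of Section 5

We work with the path of Proposition 1. Until Section D.5, assume $d^{-\theta}\le\kappa\le\kappa_0$, so that $\varepsilon\le\kappa^{200}$. In case 1 of Theorem 3, time is restricted to $t\le d^\theta$.

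### D.1. Change of variables

Put $z_j=\sqrt{1-s_j^2}$ and $b_j=a_j/z_j$. Define $q_{jk}$ by
$$Q_{jk}=s_js_k+z_jz_kq_{jk}\quad(j\ne k),\qquad q_{jj}=0,$$
and set
$$P_j=h_1\rho-\langle a_ls_lh'(Q_{jl})\rangle,\qquad \Phi_{jk}=\langle a_lz_lh'(Q_{jl})q_{lk}\rangle,\qquad \ell_j=\tfrac\kappa2b_j^2N_{jj}-b_j\Phi_{jj}.$$
Suppose that $\max|v_j|\le\varepsilon^5$, $\max|a_j|\le d^\theta$ and $z_j\ge c$. Direct substitution in (2) gives $\lambda_j=a_js_jP_j+z_j^2\ell_j$ and
$$\begin{aligned}\dot a_j&=h_1\rho s_j-\langle a_lh(Q_{jl})\rangle,\qquad \dot s_j=z_j^2(a_jP_j-\ell_js_j),\\ \dot q_{jk}&=-b_j\Phi_{jk}-b_k\Phi_{kj}+\kappa b_jb_kN_{jk}-(\ell_j+\ell_k)q_{jk}\quad(j\ne k),\end{aligned}\tag{12}$$
all up to $O(\varepsilon^4)$. Terms of an average with coinciding indices are also $O(\varepsilon^4)$. Such errors are absorbed in all the remainders below. We define $V$ and $M_k$ as in (3), now with averages over the $m$ neurons.

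### D.2. The trapping region

Constants are chosen in this order: $K_0,K_1,K_2$; a small $\delta$; a large $A_0$; an entry time $T_0$; and a small $\kappa_0$. Then $d$ is taken large.

In Sections D.2–D.4, implied constants do not depend on $\delta,A_0,T_0,\kappa$ or $d$. The symbol $o(1)$ denotes a quantity that is arbitrarily small when $A_0$ is large and $\kappa_0$ is small.

Choose $\xi_0>0$ with $\mathbb P(|a^0|<\xi_0)<\delta/2$, and let
$$\mathcal I=\{j:\xi_j\ge\xi_0\},\qquad \mathcal J=\{j:\xi_j\ge\kappa^{10}\}.$$
With probability tending to one, the empirical distribution function of the labels is within $m^{-1/3}$ of its mean. Then $|\mathcal I^c|\le\delta m$ and $|\mathcal J^c|\le C\kappa^{10}m$. Call a pair of distinct indices *regular* if at least one lies in $\mathcal J$.

Fix a reference neuron $o\in\mathcal I$, and put $A=a_o(t)$. The scales and weights are
$$\chi=\kappa^{0.9},\quad \bar q=\chi A^{0.1},\quad \Gamma=A^{-6}+\kappa A^2,\quad \tilde a_j=\max(|a_j|,\varepsilon),\quad \omega_j=\min(1,A\tilde a_j).$$

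For the signs, let $X_j=Aa_j/\rho$, $Y_j=As_j/\rho$ and $\varepsilon'=A\varepsilon/(10\rho)$. Let $\phi(X)=\min(X,1)/2$ for $X\ge0$, and $\phi(X)=\max(2X,-3/2)$ for $X\le0$.

The distance from the critical manifold is measured by $Z=\max(Z_1,Z_2/K_1,Z_3/\sqrt\delta)$, where
$$Z_1=A^6|V'(s_o)|,\qquad Z_2=A^2\max_j|a_j|\,\big||s_j|-s_o\big|,\qquad Z_3=A^3\max_{j\in\mathcal I}|s_j-s_o|.$$

For the correlations, put $S=\langle a^2\rangle$, $\pi_k=\langle a_lz_lq_{lk}\rangle$ and $\Pi=\langle az\pi\rangle$. Their fast and slow parts are
$$\hat\pi_k=\pi_k-\kappa\beta^2b_k,\qquad \hat\Pi=\langle az\hat\pi\rangle,\qquad \hat q_{jk}=q_{jk}-\frac{b_j\pi_k+b_k\pi_j}S+\frac{b_jb_k\Pi}{S^2}.$$

The region is defined by seven conditions.

- **(C1)** $A_0\le A\le K_0\kappa^{-1/6}$. Also $|a_j|\le(1+\delta)A$ for all $j$, and $a_j\ge(1-\delta)A$ on $\mathcal I$.
- **(C2)** $\phi(X_j)-\varepsilon'\le Y_j\le-\phi(-X_j)+\varepsilon'$ for all $j$.
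- **(C3)** $Z\le K_2$.
- **(C4)** $|\hat\pi_k|\le\chi\omega_k/A$ for all $k$, and $|\hat\Pi|\le\chi/10$.
- **(C5)** $|\hat q_{jk}|\le\bar q\omega_j\omega_k$ for regular pairs.
- **(C6)** $|q_{jk}|\le\kappa^{-1}\tilde a_j\tilde a_k+\varepsilon^2t$ for the other pairs.
- **(C7)** $\max_j|v_j|\le\varepsilon^5$.

In case 2 of Theorem 3, every neuron is in $\mathcal J$, so (C6) is vacuous.

### D.3. Dynamics inside the region

Assume (C1)–(C7). The scales satisfy
$$\kappa\le CA^{-6},\quad \chi\le CA^{-5.4},\quad \Gamma\le CA^{-4},\quad \bar q/\Gamma\le\kappa^{0.4}A^{2.1}=o(1).$$
We have $|b_j|\le2A\omega_j$, $|s_j|\le C\omega_j/A$ and $S\ge A^2/2$. If $|a_j|\ge\varepsilon$, then (C2) gives $s_j\operatorname{sgn}(a_j)\ge c\omega_j/A$.

With $\Delta_j=|s_j^2-s_o^2|$, conditions (C2) and (C3) give
$$|a_j|\Delta_j\le CA^{-3}\omega_j,\qquad \langle|a|\Delta\rangle\le C\sqrt\delta A^{-3}.\tag{13}$$
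Condition (C4) gives
$$\pi_k=o(A\bar q\omega_k),\qquad q_{jk}-\hat q_{jk}=o(\bar q\omega_j\omega_k).\tag{14}$$
Thus $|q_{jk}|\le2\bar q\omega_j\omega_k$ for regular pairs. For all other pairs, $|q_{jk}|\le\kappa^{-2}\omega_k$. In an average of $q_{lk}$ with coefficients $O(A^4)$, the indices $l\notin\mathcal J$ therefore contribute at most $\kappa^7\omega_k$. This too is absorbed in the remainders.

By (C3), $M_1=\rho+O(A^{-4})$. Splitting the average at $\mathcal I$ gives $As_o=\rho(1+O(\delta))$ and $M_3=\rho^3A^{-2}(1+O(\delta))$. Hence, with $p=3h_3\rho^5A^{-4}$,
$$V'(s_j)=p\big(1-Y_j^2+O(\delta)\big),\qquad V(s_j)=ps_j\big(1-Y_j^2/3+O(\delta)\big).\tag{15}$$
Also $-V''(s)\asymp A^{-2}s$ on $[0,2\rho/A]$.

Put $\nu_1=\beta^2h_1$ and $\nu_2=\beta^2(h'(1)-h_1)>0$.

**Lemma 6 (Noise covariance).** *We have $N_{jj}=2(\nu_1+\nu_2)+O(A^{-2})$. There are numbers $n_j=\nu_1+O(A^{-2})$ such that, for regular pairs,*
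$$N_{jk}=n_j+n_k+O(\Delta_j\Delta_k)+o(\bar q).$$

*Proof.* We may set $v=0$ and remove the neurons outside $\mathcal J$ from $f$, at cost $o(\bar q)$. Let
$$\sigma_s^{(i)}(x_1)=\mathbb E_G\,\sigma^{(i)}\big(sx_1+\sqrt{1-s^2}\,G\big).$$
By oddness, $\sigma_s=\sqrt{h_1}sx_1+O(s^3)$, $\sigma_s''=O(s)$, and $\sigma'_{s_j}-\sigma'_{s_o}=O(\Delta_j)$. The constants here are polynomial in $|x_1|$.

Define $D_j=\sigma'(w_j\cdot x)-\sigma'_{s_o}$ and $n_j=\mathbb E[r^2\sigma'_{s_o}(\sigma'_{s_o}/2+D_j)]$. Then
$$N_{jk}=n_j+n_k+\mathbb E[r^2D_jD_k].$$
Expand in $q$ by Price's formula. At $q=0$, distinct neurons are independent given $(x_1,x_2)$, and the conditional mean of $r$ is $\beta x_1(x_2^2-1)+O(A^{-2})$. This gives the stated values of $N_{jj}$ and $n_j$, since their dependence on $q$ is $O(A^2\bar q)=O(A^{-2})$.

For $\mathbb E[r^2D_jD_k]$, the value at $q=0$ is $O(\Delta_j\Delta_k)$. There are three kinds of first-order terms.

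- The term in $q_{jk}$ contains $\sigma''_{s_j}\sigma''_{s_k}=O(A^{-2})$.
- A term in $q_{jl}$ contains $a_l\sigma''_{s_j}O(\Delta_k)=O(A^{-2})$, and similarly for $q_{kl}$.
- A term in $q_{ll'}$ contains $a_la_{l'}O(\Delta_j\Delta_k)=O(A^{-2})$.

The second-order remainder is $O(A^2\bar q^2)$. All these contributions are $o(\bar q)$. ∎

**Lemma 7 (Reduced equations).** *For every $j$,*
$$\begin{aligned}\dot a_j&=V(s_j)-\kappa\nu_1a_j+O(A^{-6}\omega_j),\\ \dot s_j&=z_j^2a_jV'(s_j)-\kappa\nu_2a_j^2s_j+O(A^{-6}\omega_j),\\ \ell_j&=\kappa\nu_2a_j^2+O(\chi|a_j|\omega_j/A).\end{aligned}\tag{16}$$
*There are numbers $F_k=h_1\hat\pi_k+o(\chi\omega_k/A)$ such that, for regular pairs,*
$$\dot q_{jk}=-b_jF_k-b_kF_j-(\ell_j+\ell_k)q_{jk}+O(\sqrt\delta\,\Gamma\bar q\omega_j\omega_k).\tag{17}$$
*For all pairs,*
$$\dot q_{jk}=-(\ell_j+\ell_k)q_{jk}+O(\chi\tilde a_j\tilde a_k).\tag{18}$$

*Proof.* Regular pairs have $|Q_{jl}|\le CA^{-2}$. Since $h'(x)=h_1+O(x^2)$ and $h''(x)=O(x)$,
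$$\dot a_j=V(s_j)-h_1z_j\pi_j+O(A^{-3}\bar q\omega_j),$$
$$P_j=V'(s_j)+O(A^{-2}\bar q),\qquad \Phi_{jk}=h_1\pi_k+O(A^{-3}\bar q\omega_k).$$
Insert (C4) and Lemma 6 to obtain (16). We also have $|\Phi_{jk}|\le C\chi\tilde a_k$ and $|N_{jk}|\le\sqrt{N_{jj}N_{kk}}\le C$, which gives (18).

For (17), put $H_j=h'(s_js_o)-h'(s_o^2)=O(A^{-2}\Delta_j)$. Since $h'$ is even,
$$h'(s_js_l)=h'(s_os_l)+H_j+O(\Delta_j\Delta_l).$$
Let $\Psi_k=\langle a_lz_lh'(s_os_l)q_{lk}\rangle=h_1\pi_k+O(A^{-3}\bar q\omega_k)$. By (13) and (C4),
$$b_j\Phi_{jk}=b_j\Psi_k+\kappa\beta^2b_jb_kH_j+O\big((\sqrt\delta A^{-6}\bar q+A^{-6}\chi+\bar q^2)\omega_j\omega_k\big).$$
The remainder in Lemma 6 contributes $o(\Gamma\bar q\omega_j\omega_k)$ after multiplication by $\kappa b_jb_k$. Taking $F_k=\Psi_k+\kappa b_k(\beta^2H_k-n_k)$ proves (17). ∎

We record three consequences. First, $|\dot a_j|+|\dot b_j|\le CA^{-5}\omega_j$ and $|\dot s_j|\le CA^{-5}$. Second,
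$$\tfrac d{dt}|a_j|\ge cA^{-5}\omega_j-\kappa\nu_1|a_j|\qquad\text{if }|a_j|\ge\varepsilon.\tag{19}$$
Third, (C3) gives $||s_j|-s_o|\le CA^{-2}$ when $|a_j|\ge1$. Hence
$$\tfrac d{dt}|a_j|=V(s_o)-\kappa\nu_1|a_j|+O(A^{-6})\qquad\text{if }|a_j|\ge1,\tag{20}$$
where $V(s_o)=2h_3\rho^6A^{-5}(1+O(\delta))$.

### D.4. Invariance

**Proposition 8.** *Suppose that (C1)–(C7) hold strictly at time $T_0$. Suppose also that, at this time, $a_k\ge\kappa^{10}/2$ on $\mathcal J$, $\max|v_j|\le\varepsilon^9$, and $A$ is bounded independently of $\kappa$ and $d$. Then (C1)–(C7) hold for the rest of the time range.*

*Proof.* Consider a first exit. For (C1)–(C6), we show that the derivative points strictly inward whenever the inequality is saturated. The same estimates hold near saturation, which suffices for Lipschitz paths. We bound the variables in (C7) directly.

**(C1).** Choose $K_0$ by $\nu_1K_0^6=3h_3\rho^6$. By (20), $\dot A>0$ at $A_0$ and $\dot A<0$ at $K_0\kappa^{-1/6}$. If $|a_j|=\lambda A$ with $\lambda\in[1/2,2]$, then
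$$\tfrac d{dt}(|a_j|-\lambda A)=(1-\lambda)V(s_o)+O(A^{-6}).\tag{21}$$
Apply this with $\lambda=1\pm\delta$.

**(C2).** By (15) and (16), up to errors $O(\delta p)(|X|+\varepsilon')$,
$$\dot X=pY(1-Y^2/3),\qquad \dot Y=pX(1-Y^2).$$
Also $\dot\varepsilon'=o(p\varepsilon')$. By symmetry, it suffices to consider the boundary $Y=\phi(X)-\varepsilon'$. We claim that there
$$X(1-Y^2)-\phi'(X)Y(1-Y^2/3)\ge c(|X|+\varepsilon').$$
For $X\ge1$ or $X\le-3/4$, this is immediate, as $\phi'=0$. For $0\le X\le1$, the expression is at least $X/2+\varepsilon'/3$. For $-3/4\le X\le0$, we have $|Y|=2|X|+\varepsilon'\le1.51$. Treating $|Y|\le1$ and $|Y|\ge1$ separately, the expression is at least $0.4|Y|$. For small $\delta$, the drift points inward.

**(C3).** In this step we use only (C1), (C2), (15), the bound on $V''$, and (16). The constants do not depend on $K_1,K_2$ once $\delta$ is small and $A_0$ is large.

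Put $P=V'(s_o)=h_1\rho-\langle a_ls_lh'(s_os_l)\rangle$. We have
$$\dot s_l=z_l^2a_lP+O\big(A^{-3}|a_l|\,\big||s_l|-s_o\big|+A^{-5}\big).$$
Differentiating $P$ gives $\dot P=-(h_1+o(1))SP+O(A^{-4})(1+Z_3+\delta Z_2)$. Therefore
$$\dot Z_1\le A^2\big(-cZ_1+C(1+Z_3+\delta Z_2)\big).$$

If $Z_2\ge2\rho^2$, a maximizing neuron has $|X_j|\ge1$, and hence $|s_j|\asymp A^{-1}$. Flip it so that $a_j,s_j>0$. Concavity of $V$ gives
$$\tfrac d{dt}|s_j-s_o|\le-cA^{-3}a_j|s_j-s_o|+CA^{-5}(1+Z_1).$$
The weight $A^2a_j$ has logarithmic derivative $O(A^{-4})$. Hence
$$\dot Z_2\le a_jA^{-3}\big(-cZ_2+C(1+Z_1)\big),\qquad a_j\ge\rho/A.$$

On $\mathcal I$, the coefficients in the equations for $s_j$ and $s_o$ differ by a relative amount $O(\delta)$. Subtracting these equations gives
$$\dot Z_3\le A^{-2}\big(-cZ_3+C\delta(1+Z_1)\big).$$
Choose $K_1,K_2$ large and then $\delta$ small. Whichever term attains the maximum in $Z$, we obtain
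$$\dot Z\le-cA^{-4}Z\qquad\text{whenever }Z\ge K_2/2.\tag{22}$$

**(C4).** Let $\vartheta_l=\frac d{dt}(a_lz_l)-a_lz_l\ell_l$. By (16), $\vartheta_l=O(A\Gamma)$ for all $l$. On $\mathcal I$, both $\dot a_l-\dot a_o$ and $\dot s_l-\dot s_o$ are $O(\sqrt\delta A^{-5})$, and $\ell_l-\ell_o=O(\delta\Gamma)$. Hence
$$\big\langle|\vartheta_l-(\vartheta_o/A)a_lz_l|\big\rangle\le C\sqrt\delta A\Gamma.$$
With (14), this gives $\langle\vartheta_lq_{lk}\rangle=O(\sqrt\delta A\Gamma\bar q\omega_k)$.

Put $\bar F=\langle azF\rangle$. Average (17), using (18) for the pairs that are not regular. This yields
$$\dot\pi_k=-SF_k-b_k\bar F+O(\sqrt\delta A\Gamma\bar q\omega_k),\qquad \dot\Pi=-2S\bar F+O(\sqrt\delta A^2\Gamma\bar q).\tag{23}$$
It follows that
$$\dot{\hat\Pi}=-2h_1S\hat\Pi+o(A^2\chi),\qquad \dot{\hat\pi}_k=-h_1(S\hat\pi_k+b_k\hat\Pi)+o(A\chi\omega_k).$$
The first equation preserves the bound on $\hat\Pi$. When $|\hat\pi_k|=\chi\omega_k/A$, the second gives
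$$\tfrac d{dt}|\hat\pi_k|\le-h_1\big(\tfrac12-\tfrac15-o(1)\big)A\chi\omega_k.$$
The bound itself changes at rate only $O(A^{-5}\chi\omega_k)$.

**(C5).** We first show that $a_k\ge A/2$ on $\mathcal J$ from the first time $T_1$ at which $A=\kappa^{-1/8}$.

Before $T_1$, we have $\dot A\asymp A^{-5}$, and (19) gives $\dot a_k\ge cA^{-5}\min(a_k,1)$. So $a_k\ge1$ once $A\ge A(T_0)+C\log(1/\kappa)$. From then until $T_1$, (20) gives $da_k/dA=1+o(1)$. Thus $a_k(T_1)>A(T_1)/2$ for small $\kappa_0$, and (21) preserves this inequality.

Now differentiate $\hat q_{jk}$ using (17) and (23). All terms in $F$ and $\bar F$ cancel. The derivatives of $b$ and $S$ contribute $o(\Gamma\bar q\omega_j\omega_k)$, by (14). Hence
$$\dot{\hat q}_{jk}=-(\ell_j+\ell_k)\hat q_{jk}+O(\sqrt\delta\,\Gamma\bar q\omega_j\omega_k).$$
By (19), $\dot A/A\ge cA^{-6}-C\kappa$ and $\dot\omega_j/\omega_j\ge-C\kappa$. If $k\in\mathcal J$, then
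$$\ell_j+\ell_k+\tfrac d{dt}\log(\bar q\omega_j\omega_k)\ge cA^{-6}+\kappa\nu_2a_k^2-o(\Gamma)\ge c'\Gamma.$$
The last step uses $\Gamma\le2A^{-6}$ before $T_1$, and $a_k\ge A/2$ afterwards. For small $\delta$, this damping dominates the remainder.

**(C6).** Put $\psi_j=\ell_j+\frac d{dt}\log\tilde a_j$. By (16),
$$\ell_j\ge-C\chi\tilde a_j^2,\qquad \ell_j\ge\tfrac12\kappa\nu_2a_j^2-o(A^{-6}).$$
The second bound uses $\chi^2/(\kappa A^2)=o(A^{-6})$.

If $|a_j|>\varepsilon$, then $\psi_j\ge cA^{-6}$. Indeed, when $a_j^2\ge2\nu_1/\nu_2$, the term $\ell_j$ absorbs the loss $\kappa\nu_1$ in (19). Otherwise, (19) alone gives a growth rate of at least $cA^{-5}$. For the remaining neurons, $\psi_j\ge-C\varepsilon^2$.

At saturation, (18) shows that the left side of (C6) minus its right side has derivative at most
$$\big(C\chi-\kappa^{-1}(\psi_j+\psi_k)\big)\tilde a_j\tilde a_k-\varepsilon^2.$$
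Here we used $A\varepsilon t\le1$. If either neuron exceeds $\varepsilon$, the bracket is negative because $\kappa^{-1}A^{-6}\ge c$. Otherwise the whole expression is $-(1-o(1))\varepsilon^2$.

**(C7).** Up to an additive error $\varepsilon^{10}$, equation (4) holds with diagonal coefficient
$$\Lambda_j=a_js_j(\mu+P_j)+z_j^2\ell_j+O(\varepsilon^4).$$
Here $P_j=O(A^{-4})$. By (C2) and (16), $\Lambda_j\ge c|a_j|\omega_j/A\ge c\varepsilon^2$ if $|a_j|\ge\varepsilon$. Otherwise $\Lambda_j\ge-C\varepsilon^2$.

The matrix $h'(Q_{jl})=\mathbb E[\sigma'(w_j\cdot x)\sigma'(w_l\cdot x)]$ is positive semidefinite. With $\|v\|^2=\langle v^2\rangle$, we obtain
$$\tfrac d{dt}\|v\|\le-(\min_j\Lambda_j)\|v\|+\varepsilon^{10},\qquad \tfrac d{dt}|v_j|\le-\Lambda_j|v_j|+CA^2\|v\|+\varepsilon^{10}.$$
In case 1, $\varepsilon^2t\le1$, so $|v_j|\le CA^2t^2\varepsilon^9$. In case 2, (19) keeps every $a_j$ above $\varepsilon$. Then $\|v\|\le C\varepsilon^8$ and $|v_j|\le CA^2\varepsilon^6$ at all times. Both bounds are strictly below $\varepsilon^5$. ∎

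### D.5. Proof of Theorem 3

**Entry of the first-stair flow.** Take any reference label in $[\xi_0,\bar a]$. By Appendix C, the flow (3) eventually satisfies (15) and the bound on $V''$. It also satisfies the inequalities of (C1) not involving $\kappa$, with a margin. By (11), it satisfies (C2) with $\varepsilon'=0$ and margin $c\min(X,1)$.

The derivation of (22) therefore applies to it, with $\kappa=0$. Since $\int A^{-4}dt=\infty$, eventually $Z\le K_2/2$. Fix such a time $T_0$, uniformly in the reference label and independently of $\kappa$ and $d$.

**Tracking up to $T_0$.** Constants may now depend on $T_0$. On $[0,T_0]$, the flow (3) has $a(\xi)+s(\xi)\le C\xi$ and $s(\xi)\le1-c$. Put $\tilde\xi_j=\xi_j+\varepsilon$ and
$$\mathcal E=\max_j\frac{|a_j-a(\xi_j)|+|s_j-s(\xi_j)|}{\tilde\xi_j}+\max_{j\ne k}\frac{|q_{jk}|}{\tilde\xi_j\tilde\xi_k}.$$
While $\mathcal E$ is small and (C7) holds, we have, for $l\ne j$,
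$$|Q_{jl}-s(\xi_j)s(\xi_l)|\le C\mathcal E\tilde\xi_j,\qquad |\Phi_{jk}|\le C\mathcal E\tilde\xi_k,\qquad |\ell_j|\le C(\mathcal E+\kappa).$$
Averages over the labels differ from their expectations by $O(m^{-1/3})$. Subtracting (3) from (12) gives
$$\dot{\mathcal E}\le C(\mathcal E+\kappa+\varepsilon^2).$$
Likewise, $\frac d{dt}\max|v_j|\le C\max|v_j|+\varepsilon^{10}$. Initial overlaps are $O(\varepsilon^{10})$ with probability tending to one. Grönwall's inequality therefore gives, on $[0,T_0]$,
$$\mathcal E\le C(\kappa+\varepsilon^2),\qquad \max_j|v_j|\le C\varepsilon^{10}.\tag{24}$$

Suppose $\kappa\ge d^{-\theta}$. At time $T_0$ we have $\tilde\xi_j\le C\min(\omega_j,\tilde a_j)$, and $C\kappa\ll\chi$. Thus (24) gives all the hypotheses of Proposition 8 when $\kappa_0$ is small. Consequently, $\max|v_j|\le\varepsilon^5$ and $\max|a_j|<d^\theta$ throughout the required time range.

**Smaller step sizes.** If $d^{-1}\le\kappa<d^{-\theta}$, then $d^{1+\theta}$ steps last at most one unit of time, and (24) suffices. If $\eta<d^{-2}$, the increment bound in Appendix B shows that no macroscopic variable moves by more than $d^{-1+10\theta}$.

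**The risk.** In every case, the SGD iterates satisfy $|v_j|\le2\varepsilon^5=2d^{-\gamma/10}$ and $|a_j|\le2d^\theta$. Let $H=x_1(x_2^2-1)$, so that $\mathbb EH^2=2$. Then
$$\mathbb E[rH]=2\beta-\mathbb E\sigma'''(G)\,\langle asv^2\rangle=2\beta+o(1).$$
By Cauchy–Schwarz, $\mathcal R_n\ge(\mathbb E[rH])^2/4=\beta^2-o(1)$. This proves Theorem 3, and Corollary 4 is a special case. ∎

### D.6. Proof of Proposition 5

For $b\in\mathbb R^2$ with $|b|<1$, let
$$f_b(x)=\mathbb E_G\,\sigma\big(b_1x_1+b_2x_2+\sqrt{1-|b|^2}\,G\big).$$
This is a smooth $L^2$-valued function of $b$. At $b=0$,
$$\partial_{b_1}f_b=\mathbb E\sigma'(G)\,x_1,\qquad \partial_{b_1}\partial_{b_2}^2f_b=\mathbb E\sigma'''(G)\,x_1(x_2^2-1).$$
By finite differences, a finite linear combination of the $f_b$ approximates $y$ to any prescribed accuracy.

Each $f_b$ is within $O(k^{-1/2})$ of the average of the $k$ neurons with weights $b_1e_1+b_2e_2+\sqrt{1-|b|^2}\,e_i$, for $3\le i\le k+2$. This gives a network whose size and weights do not depend on $d$. Repeating its neurons and padding with zero weights gives every larger width. ∎
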